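\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,lmodern}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{as}[thm]{Assumption}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mbb}{\mathbb{M}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Dbb}{\mathbb{D}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Adapted linear models, cascades of jumps, and hidden regular variation}
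\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an adapted random coefficient linear model, each coefficient is updated by the innovation that it multiplies. If the innovations are regularly varying with index $\alpha$, then a contractive, non-degenerate model has index $\alpha/2$, owing to one large summand. We ask what remains when the $k-1$ largest summands are removed.

The first part is set in a separable Banach algebra. For non-degenerate, asymptotically homogeneous updates which contract in the mean of order $\alpha(1-2^{-k})$, the remainder has index $\alpha(1-2^{-k})$. It exceeds $t$ through a cascade of $k$ innovations of orders $t^{1/2},t^{1/4},\dots,t^{1/2^k}$, and we identify the limit measure. In a model with positive matrices, the same indices govern joint exceedances of the entries of the series.

The second part treats products of positive scalars. We find the tail of the $k$th largest summand when the contraction of this order fails. For innovations with $\alpha$th moment below one and tail of order $t^{-\alpha}(\log t)^{-\gamma}$, $\gamma>1$, we let $k=o(\log t)$ grow. The cascade then gives way to a single jump at a sharp threshold, equal to $\log_2\log t-2\log_2\log\log t$ plus an explicit constant.
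\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{The synopsis}

A large value of a heavy-tailed random series
\begin{equation*}
  S=\sum_{j=1}^\infty M_jN_j
\end{equation*}
can often be traced to one large term of the i.i.d.\ sequence $(N_j)$. For coefficients with relatively light tails this was shown, among others, by Grey~\cite{grey} and by Hult and Samorodnitsky~\cite{HS}. Dyszewski and Mika~\cite{DM} let the innovations drive the coefficients, which then have heavy tails too. They found that the timing of the update matters. Suppose that the innovations have index $\alpha$. Under suitable contraction and regularity conditions, the predictable recursion $M_{j+1}=\psi(M_j,N_j)$ yields a series of index $\alpha$, in which one innovation makes a whole cluster of summands large. The adapted recursion $M_j=\psi(M_{j-1},N_j)$ yields index $\alpha/2$, and only one summand is large.

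Events which the limit measure does not charge are the subject of hidden regular variation~\cite{LT,resnick}. Lindskog, Resnick and Roy~\cite{LRR} obtained infinite hierarchies of such limits for i.i.d.\ sequences and L\'evy processes. See also~\cite{RR} for finite moving averages and~\cite{RBZ} for sample path large deviations. In these works the $k$th limit comes from $k$ jumps of the same order, and its index is $k\alpha$.

Jumps of unequal orders appear in the work of Jan{\ss}en and Drees~\cite{JD}, which is the closest to ours. They express joint exceedances of finitely many power products of independent scalars through a linear program. For perpetuities, Damek and Mentemeier~\cite{DMe} study hidden regular variation for diagonal matrices in the regime of Kesten~\cite{kesten} and Goldie~\cite{goldie}. The largest summand of a positive scalar perpetuity is the exponential of the supremum of a perturbed random walk, and its tail is studied in~\cite{goldie,PZ,DK}.

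Our question concerns the adapted model: \emph{how heavy is the series once its largest summand, or its $k-1$ largest summands, have been removed?} We have not found this question in the literature. There is a natural guess. A large $N_j$ creates a summand of order $\|N_j\|^2$, followed by summands of order $\|N_j\|$. Removing one term should therefore restore the index $\alpha$. This guess is wrong. In a non-degenerate and sufficiently contractive model, successive removals give the indices
\begin{equation*}
  \frac{\alpha}{2},\quad \frac{3\alpha}{4},\quad \frac{7\alpha}{8},\quad \frac{15\alpha}{16},\quad\dots
\end{equation*}
The adapted and predictable indices of~\cite{DM} are the first term and the limit of this sequence.

\subsection{The contributions and organization of the article}

Section~\ref{sec:hrv} fixes the notation and contains two lemmas on scalar random variables. The asymptotic formula in Lemma~\ref{lem:prod}, which concerns a fixed finite family of products, is a special case of~\cite[Theorem~3.3]{JD}.

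Section~\ref{sec:ad} treats the infinite series in a Banach algebra. We add one joint limit to the homogeneity conditions of~\cite{DM}, and assume contraction in the mean of order $\alpha(1-2^{-k})$. Theorem~\ref{thm:main} gives the $k$th hidden limit of the whole sequence of summands in the $\ell^1$ norm. If this limit is non-zero, it determines the tail of the trimmed series. The $k$ large summands are then asymptotically independent and Pareto in norm, with indices that do not depend on $\psi$. Under a further geometric condition, Theorem~\ref{thm:S} transfers the hierarchy to $S$ itself. It applies to matrices with i.i.d.\ positive entries.

Section~\ref{sec:len} determines how long the cascade can be for products of positive scalars. If $\E[N^\kappa]=1$ for some $\kappa\in(0,\alpha)$, the indices stop at $\kappa$, and Theorem~\ref{thm:kesten} gives exact asymptotics for every $k$. In particular, the contraction hypothesis of Theorem~\ref{thm:main} is sharp for this model. If $\E[N^\alpha]<1$, the hierarchy is infinite. For tails with a regularly varying logarithmic factor, Theorem~\ref{thm:cut} conditions on at least $k=o(\log t)$ summands exceeding $t$. It shows that the first large innovation changes from $t^{1/2+o(1)}$ to $t^{1+o(1)}$ as $k$ crosses an explicit threshold. For each $t$, at most one value of $k$ at the threshold is left undecided.

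\section{Hidden regular variation}\label{sec:hrv}

We use the mode of convergence developed in~\cite{LRR}. Let $\Xcal$ be a separable Banach space and let $\Cbb\subseteq\Xcal$ be a closed cone containing $0$. Cones need not be convex.

\begin{df}
The class $\Mbb(\Xcal\setminus\Cbb)$ consists of the Borel measures on $\Xcal\setminus\Cbb$ which are finite on sets at positive distance from $\Cbb$. We write $\mu_t\to\mu$ in $\Mbb(\Xcal\setminus\Cbb)$ if $\int f\,\ud\mu_t\to\int f\,\ud\mu$ for all bounded continuous $f\ge0$ which vanish within some positive distance of $\Cbb$.
\end{df}

By~\cite[Theorem~2.1]{LRR}, it is enough to test uniformly continuous $f$. By the same theorem, the convergence implies $\mu_t(A)\to\mu(A)$ if $A$ is at positive distance from $\Cbb$ and $\mu(\partial A)=0$.

Let $N$ be a random element of $\Xcal$ and put $\Fb(t)=\P[\|N\|>t]$. We write $N\in\mathrm{Rv}(\alpha,\Theta)$, where $\alpha>0$ and $\|\Theta\|=1$, if
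\begin{equation*}
  \frac{\P[t^{-1}N\in\cdot\,]}{\Fb(t)}\to\int_0^\infty\P[r\Theta\in\cdot\,]\,\alpha r^{-\alpha-1}\ud r
  \qquad\text{in }\Mbb(\Xcal\setminus\{0\}).
\end{equation*}
Then $\Fb$ is regularly varying with index $-\alpha$. We fix such an $N$. For $k\ge0$ and $t\ge1$ put
\begin{equation*}
  \alpha_k=\alpha(1-2^{-k}),\qquad b_k(t)=\prod_{i=1}^k\Fb\big(t^{2^{-i}}\big).
\end{equation*}
The function $b_k$ is regularly varying with index $-\alpha_k$, and $b_k(t)=\Fb(\sqrt t)\,b_{k-1}(\sqrt t)$. For $0<t<1$ we set $b_k(t)=t^{-\alpha_k}$. Potter's bounds~\cite[Theorem~1.5.6]{BGT} then give, for each $\delta>0$,
\begin{equation}\label{eq:potter}
  b_k(t/x)\le C\,b_k(t)\big(x^{\alpha_k-\delta}+x^{\alpha_k+\delta}\big),\qquad t,x>0.
\end{equation}
Here and below, $C$ and $c$ are positive constants which may change from line to line. Unspecified limits are taken as $t\to\infty$.

The first lemma describes one step of the cascade.

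\begin{lem}\label{lem:half}
Let $R>0$ satisfy $\P[R>t]\sim\Fb(t)$. Let $p\colon(0,\infty)\to(0,1]$ be non-increasing and regularly varying with index $-\beta$, where $0\le\beta<\alpha$. Then
\begin{equation*}
  \E\big[p(t/R);\,R>\sqrt t\,\big]\sim\frac{\alpha}{\alpha-\beta}\,\Fb(\sqrt t)\,p(\sqrt t).
\end{equation*}
\end{lem}

\begin{proof}
Put $u=\sqrt t$. Given $R>u$, the ratio $R/u$ converges in law to a Pareto variable with index $\alpha$. By Karamata's theorem, its moments of any order below $\alpha$ stay bounded. Moreover, $p(u/r)/p(u)\to r^\beta$ locally uniformly in $r\ge1$.

Fix $0<\delta<\alpha-\beta$. For $u,r\ge1$ we have $p(u/r)/p(u)\le Cr^{\beta+\delta}$. For $r\le u$ this is Potter's bound, and for $r>u$ it follows from $1/p(u)\le Cu^{\beta+\delta}$. By uniform integrability, $\E[p(t/R)\mid R>u]/p(u)$ tends to $\int_1^\infty\alpha r^{\beta-\alpha-1}\ud r=\alpha/(\alpha-\beta)$.
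\end{proof}

For $k\ge1$, $r\in(0,\infty)^k$ and $1\le i\le k$, define
\begin{equation*}
  \nu_k(\ud r)=\prod_{l=1}^k\alpha r_l^{-\alpha-1}\ud r_l,\qquad
  y_i(r)=r_1\cdots r_{i-1}r_i^2,\qquad
  \beta_i=\alpha2^{-(k-i+1)}.
\end{equation*}
The map $\log r\mapsto\log y(r)$ is linear with determinant $2^k$. Since $2\beta_l+\sum_{i>l}\beta_i=\alpha$, we have $\prod_i r_i^{-\alpha}=\prod_i y_i^{-\beta_i}$. The image of $\nu_k$ under $y$ therefore has density $(\alpha/2)^k\prod_iy_i^{-\beta_i-1}$, and
\begin{equation}\label{eq:pareto}
  \nu_k\{r:\ y_i(r)>c_i\text{ for all }i\le k\}=2^{k(k-1)/2}\prod_{i=1}^kc_i^{-\beta_i}.
\end{equation}

Let $\Jcal_k$ be the set of tuples $J=(j_1,\dots,j_k)$ of integers with $0=j_0<j_1<\dots<j_k$. Let $N_1,N_2,\dots$ be independent copies of $N$, and put
\begin{equation*}
  R=1+\|N\|,\qquad R_j=1+\|N_j\|,\qquad Y_j=R_1\cdots R_{j-1}R_j^2.
\end{equation*}
The first assertion below is contained in~\cite[Theorem~3.3]{JD}. We include the short proof that is available in our case.

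\begin{lem}\label{lem:prod}
For every $k\ge1$ and $J\in\Jcal_k$,
\begin{equation}\label{eq:prod}
  \frac{\P[\min_iY_{j_i}>t]}{b_k(t)}\to c_J:=2^{k(k-1)/2}\prod_{i=1}^k\E[R^{\alpha_{k-i+1}}]^{\,j_i-j_{i-1}-1}.
\end{equation}
Moreover, for every $u>0$,
\begin{equation}\label{eq:tight}
  \lim_{\delta\downarrow0}\limsup_{t\to\infty}\frac{1}{b_k(t)}\,
  \P\Big[\min_iY_{j_i}>ut,\ \min_it^{-2^{-i}}R_{j_i}\le\delta\Big]=0.
\end{equation}
\end{lem}

\begin{proof}
We use induction on $k$. Let $J'=(j_2-j_1,\dots,j_k-j_1)$ and $p(t)=\P[\min_{j\in J'}Y_j>t]$, with $p\equiv1$ and $c_{J'}=1$ when $k=1$. We have $\min_iY_{j_i}=R_1\cdots R_{j_1-1}X$, where $X$ is independent of the other factors. By Lemma~\ref{lem:half},
\begin{equation*}
  \P[X>t]=\E[p(t/R);\,R>\sqrt t\,]\sim2^{k-1}c_{J'}b_k(t).
\end{equation*}
Since $R$ has moments of all orders below $\alpha$, Breiman's lemma~\cite{breiman} multiplies this constant by $\E[R^{\alpha_k}]^{j_1-1}$. This proves~\eqref{eq:prod}.

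Next put $r_i=t^{-2^{-i}}R_{j_i}$ and $V_i=\prod_{j<j_i,\,j\notin J}R_j$. Then $Y_{j_i}=t\,y_i(r)V_i$, and $r$ is independent of $(V_i)$. On $(\delta,\infty)^k$, the law of $r$ divided by $b_k(t)$ converges weakly to $\nu_k$. The portmanteau theorem and Fatou's lemma give
\begin{multline*}
  \liminf_{t\to\infty}\frac{\P[\min_iY_{j_i}>ut,\ \min_ir_i>\delta]}{b_k(t)}\\
  \ge\E\Big[\nu_k\big\{s\in(\delta,\infty)^k:\ \min_iy_i(s)V_i>u\big\}\Big].
\end{multline*}
By~\eqref{eq:pareto}, the right side increases to $2^{k(k-1)/2}\E\prod_i(V_i/u)^{\beta_i}$ as $\delta\downarrow0$. This equals $u^{-\alpha_k}c_J$, because $\sum_{l\ge i}\beta_l=\alpha_{k-i+1}$. By~\eqref{eq:prod}, it is also the limit of $\P[\min_iY_{j_i}>ut]/b_k(t)$. Subtracting proves~\eqref{eq:tight}.
\end{proof}

\section{Adapted linear models}\label{sec:ad}

\subsection{The setting}

Let $\Vcal$ be a separable real Banach algebra, so that $\|xy\|\le\|x\|\|y\|$. Let $N,N_1,N_2,\dots$ be i.i.d.\ in $\Vcal$, with $N\in\mathrm{Rv}(\alpha,\Theta)$. Fix $m_0\ne0$ and a Borel map $\psi\colon\Vcal\times\Vcal\to\Vcal$. Following~\cite[Section~4.2]{DM}, define
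\begin{equation*}
  M_0=m_0,\qquad M_j=\psi(M_{j-1},N_j),\qquad T_j=M_jN_j,\qquad S=\sum_{j=1}^\infty T_j.
\end{equation*}
We write $\P_m$ and $\E_m$ when the chain starts from $m$ instead of $m_0$.

\begin{as}\label{as:psi}
The map $\psi$ has the following two properties.
\begin{itemize}
\item[$(i)$] \textbf{Growth:} For some $C_\psi\ge1$ and all $m,n\in\Vcal$,
\begin{equation*}
  \|\psi(m,n)\|\le C_\psi\|m\|(1+\|n\|).
\end{equation*}
\item[$(ii)$] \textbf{Asymptotic homogeneity:} There are maps $\chi,\zeta,\omega\colon\Vcal\times\Vcal\to\Vcal$ such that, as $m'\to m$, $n'\to n$ and $s,t\to\infty$,
\begin{gather*}
  s^{-1}\psi(sm',n)\to\chi(m,n),\qquad t^{-1}\psi(m,tn')\to\zeta(m,n),\\
  (st)^{-1}\psi(sm',tn')\to\omega(m,n).
\end{gather*}
\end{itemize}
\end{as}

The growth bound and the first two limits follow from the hypotheses on $\psi$ in~\cite{DM}. The third limit is an additional requirement, used only for $k\ge2$. It describes a large innovation meeting a coefficient which is already large. It holds for $\psi(m,n)=mn$ and, by continuity, for the scalar and BEKK examples in~\cite[Section~4]{DM}. Each of the three limits is Borel and positively homogeneous in every rescaled argument.

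For $0<s<\alpha$ put
\begin{equation*}
  \lambda_n(s)=\sup_{m\ne0}\frac{\E_m[\|M_n\|^s]}{\|m\|^s},\qquad
  \lambda(s)=\lim_{n\to\infty}\lambda_n(s)^{1/n}.
\end{equation*}
The numbers $\lambda_n(s)$ are finite by the growth bound and submultiplicative by the Markov property, so the limit exists. Our contraction condition is
\begin{equation}\label{eq:contr}
  \lambda(\alpha_k)<1.
\end{equation}
Jensen's inequality gives $\lambda(s)\le\lambda(s')^{s/s'}$ for $s<s'$, and H\"older's inequality shows that $\lambda$ is log-convex. Hence~\eqref{eq:contr} implies
\begin{equation}\label{eq:delta}
  \lambda<1\ \text{ on }(0,\alpha_k+\delta]\quad\text{for some }0<\delta<\alpha2^{-k}.
\end{equation}
In particular, $\E[\|T_j\|^s]$ decays geometrically for $s<\alpha/2$. Thus $T=(T_j)_{j\ge1}$ lies almost surely in the space $\ell^1(\Vcal)$ of absolutely summable sequences, and $S$ is well defined.

With $\psi^*(n)=\sup_{m\ne0}\|\psi(m,n)\|/\|m\|$ as in~\cite{DM}, we have $\lambda(s)\le\E[\psi^*(N)^s]$. So the condition $\E[\psi^*(N)^\alpha]<1$, imposed there in the predictable case, implies~\eqref{eq:contr} for all $k$.

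\subsection{Hidden regular variation of the summands}

We begin with an informal description. An innovation of order $t^{1/2}$ creates a summand of order $t$ and leaves behind a coefficient of order $t^{1/2}$. An innovation of order $t^{1/4}$ now suffices for a second summand of order $t$, and it raises the coefficient to $t^{3/4}$. Repeating this $k$ times has probability of order $b_k(t)$.

To record the directions, fix $J\in\Jcal_k$. Let $\Theta_1,\dots,\Theta_k$ be independent copies of $\Theta$, independent of the innovations. Define
\begin{equation*}
  W_j=\begin{cases}
    M_j,& j<j_1,\\
    \zeta(W_{j-1},\Theta_1),& j=j_1,\\
    \omega(W_{j-1},\Theta_i),& j=j_i,\ i\ge2,\\
    \chi(W_{j-1},N_j),& j>j_1,\ j\notin J,
  \end{cases}
  \qquad U_i^J=W_{j_i}\Theta_i.
\end{equation*}
Let $\Cbb_{k-1}\subseteq\ell^1(\Vcal)$ be the closed cone of sequences with at most $k-1$ non-zero terms. If $\|x\|_{(1)}\ge\|x\|_{(2)}\ge\dots$ are the ordered norms of the terms of $x$, then
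\begin{equation*}
  d_k(x):=\dist(x,\Cbb_{k-1})=\sum_{i\ge k}\|x\|_{(i)}.
\end{equation*}
Write $\iota_J(x_1,\dots,x_k)$ for the sequence with $x_i$ in place $j_i$ and zeros elsewhere. On $\ell^1(\Vcal)\setminus\Cbb_{k-1}$ define
\begin{equation*}
  \mu_J(\cdot)=\int\P\big[\iota_J\big(y_1(r)U_1^J,\dots,y_k(r)U_k^J\big)\in\cdot\,\big]\,\nu_k(\ud r),
  \qquad \mu_k=\sum_{J\in\Jcal_k}\mu_J.
\end{equation*}
By~\eqref{eq:pareto}, $\mu_k(uA)=u^{-\alpha_k}\mu_k(A)$ for $u>0$, and
\begin{equation}\label{eq:muJ}
  \mu_J\{x:\ \|x_{j_i}\|>c_i,\ i\le k\}=2^{k(k-1)/2}\,\E\Big[\prod_{i=1}^k\|U_i^J\|^{\beta_i}\Big]\prod_{i=1}^kc_i^{-\beta_i}.
\end{equation}

We first treat a fixed tuple, for which no contraction is needed. Put $T^J=\iota_J(T_{j_1},\dots,T_{j_k})$.

\begin{prop}\label{prop:J}
Under Assumption~\ref{as:psi}, for every $J\in\Jcal_k$,
\begin{equation*}
  \P[t^{-1}T^J\in\cdot\,]/b_k(t)\to\mu_J\qquad\text{in }\Mbb(\ell^1(\Vcal)\setminus\Cbb_{k-1}).
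\end{equation*}
\end{prop}

\begin{proof}
Let $f\ge0$ be bounded and continuous, and let it vanish on $\{d_k\le\eps\}$. Put $n_i=t^{-2^{-i}}N_{j_i}$ and $H_\delta=\{\min_i\|n_i\|>\delta\}$. The growth bound gives
\begin{equation}\label{eq:TY}
  \|T_j\|\le C_\psi^j\|m_0\|Y_j.
\end{equation}
By Lemma~\ref{lem:prod}, $\E[f(t^{-1}T^J)]/b_k(t)$ is therefore bounded. By~\eqref{eq:tight}, the contribution of $H_\delta^c$ vanishes when $t\to\infty$ and then $\delta\downarrow0$.

On $H_\delta$, the law of $(n_1,\dots,n_k)$ divided by $b_k(t)$ is a product of weakly convergent finite measures. Its limit is the image of $\nu_k\otimes\P$, restricted to $\min_ir_i>\delta$, under $(r_i\Theta_i)_{i\le k}$.

Fix the values of $N_j$, $j\notin J$, and suppose that $n_i\to r_i\theta_i$ for each $i$ as $t\to\infty$. Assumption~\ref{as:psi}$(ii)$ and induction on $j\le j_k$ give
\begin{equation*}
  t^{-(1-2^{-i})}M_j\to r_1\cdots r_iW_j,\qquad i=\max\{l:\ j_l\le j\},
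\end{equation*}
for $j\ge j_1$, where $W_j$ is computed with $\theta_l$ in place of $\Theta_l$. Consequently
\begin{equation*}
  t^{-1}T_{j_i}=t^{-(1-2^{-i})}M_{j_i}\,n_i\to y_i(r)\,W_{j_i}\theta_i.
\end{equation*}
We apply the extended continuous mapping theorem, and then integrate over $N_j$, $j\notin J$, by bounded convergence. This yields
\begin{equation*}
  \frac{\E[f(t^{-1}T^J);H_\delta]}{b_k(t)}\to
  \int_{(\delta,\infty)^k}\E\big[f\big(\iota_J(y_1(r)U_1^J,\dots,y_k(r)U_k^J)\big)\big]\,\nu_k(\ud r).
\end{equation*}
As $\delta\downarrow0$, the right side increases to $\int f\,\ud\mu_J$.
\end{proof}

To sum over $J$ we need a bound that is uniform in the tuple.

\begin{lem}\label{lem:unif}
Let Assumption~\ref{as:psi}$(i)$ and~\eqref{eq:contr} hold. There are $C<\infty$ and $\rho\in(0,1)$ such that
\begin{equation*}
  p_J(t):=\sup_{m\ne0}\P_m\Big[\min_i\|T_{j_i}\|>t\|m\|\Big]\le C\rho^{j_l}b_l(t)
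\end{equation*}
for all $1\le l\le k$, $J\in\Jcal_l$ and $t>0$.
\end{lem}

\begin{proof}
Take $\delta$ from~\eqref{eq:delta}, and take $\rho<1$ larger than all $\lambda(\alpha_l\pm\delta)$, $1\le l\le k$. Then $\lambda_n(\alpha_l\pm\delta)\le C\rho^n$. We use induction on $l$, starting from $p_\emptyset\equiv1\equiv b_0$.

Let $J'=(j_2-j_1,\dots,j_l-j_1)$ and $\widehat R=C_\psi R_1$. Under $\P_m$ we have $\|M_1\|\le\widehat R\|m\|$ and $\|T_1\|\le\widehat R^2\|m\|$. So the probability that $T_1$ and all $T_{1+j}$, $j\in J'$, have norm above $s\|m\|$ is at most
\begin{equation*}
  q(s):=\E\big[p_{J'}(s/\widehat R);\,\widehat R>\sqrt s\,\big]
  \le C\rho^{j_l-j_1}\E\big[b_{l-1}(s/\widehat R);\,\widehat R>\sqrt s\,\big].
\end{equation*}
For $s\ge1$, \eqref{eq:potter} and Karamata's theorem bound the last expectation by
\begin{equation*}
  Cb_{l-1}(\sqrt s)\,\E\big[(\widehat R/\sqrt s)^{\alpha_{l-1}+\delta};\,\widehat R>\sqrt s\,\big]\le Cb_l(s).
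\end{equation*}
For $s<1$ it is at most $C\E[(\widehat R/s)^{\alpha_{l-1}+\delta}]\le Cs^{-\alpha_l}$, since $\alpha_{l-1}+\delta<\alpha_l$. Thus $q(s)\le C\rho^{j_l-j_1}b_l(s)$ for all $s>0$.

The state $0$ is absorbing. The Markov property at time $j_1-1$ and~\eqref{eq:potter} give
\begin{align*}
  p_J(t)&\le\sup_{m\ne0}\E_m\big[q\big(t\|m\|/\|M_{j_1-1}\|\big);\,M_{j_1-1}\ne0\big]\\
  &\le C\rho^{j_l-j_1}b_l(t)\big(\lambda_{j_1-1}(\alpha_l-\delta)+\lambda_{j_1-1}(\alpha_l+\delta)\big)
  \le C\rho^{j_l}b_l(t).\qedhere
\end{align*}
\end{proof}

\begin{thm}\label{thm:main}
Let $k\ge1$. Suppose that Assumption~\ref{as:psi} holds and that $\lambda(\alpha_k)<1$. Then $\mu_k\in\Mbb(\ell^1(\Vcal)\setminus\Cbb_{k-1})$ and
\begin{equation*}
  \frac{\P[t^{-1}T\in\cdot\,]}{\Fb(t^{1/2})\,\Fb(t^{1/4})\cdots\Fb(t^{1/2^k})}\to\mu_k
  \qquad\text{in }\Mbb(\ell^1(\Vcal)\setminus\Cbb_{k-1}).
\end{equation*}
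\end{thm}

\begin{proof}
Let $T^{[n]}=(T_1,\dots,T_n,0,\dots)$. Choose $\theta\in(0,1)$ with $\rho\theta^{-\alpha}<1$ and put $v_j=(1-\theta)\theta^{j-1}$, so that $\sum_jv_j=1$. Fix $\eta>0$ and call $j$ heavy if $\|T_j\|>\eta tv_j$.

If $d_k(T)>\eta t$, there are at least $k$ heavy indices. If $\|T-T^{[n]}\|>\eta t$, there is a heavy index larger than $n$. When both events occur, some $J\in\Jcal_k$ with $j_k>n$ thus satisfies $\min_i\|T_{j_i}\|>\eta tv_{j_k}$. Lemma~\ref{lem:unif} and~\eqref{eq:potter} give, for all $n\ge0$,
\begin{equation}\label{eq:rest}
  \P\big[d_k(T)>\eta t,\ \|T-T^{[n]}\|>\eta t\big]\le C_\eta b_k(t)\sum_{j>n}j^{k-1}(\rho\theta^{-\alpha})^j.
\end{equation}
The case $n=0$ shows that
\begin{equation}\label{eq:O}
  \P[d_k(T)>\eta t]=O(b_k(t)).
\end{equation}

Let $f\colon\ell^1(\Vcal)\to[0,1]$ be uniformly continuous, with modulus $\varpi$, and let it vanish on $\{d_k\le\eps\}$. Replacing terms by zero does not increase $d_k$. Hence, for $\eta\le\eps$,
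\begin{multline*}
  \E\big|f(t^{-1}T)-f(t^{-1}T^{[n]})\big|\\
  \le\varpi(\eta)\P[d_k(T)>\eps t]+\P\big[d_k(T)>\eta t,\ \|T-T^{[n]}\|>\eta t\big].
\end{multline*}
By~\eqref{eq:rest} and~\eqref{eq:O}, letting $\eta\downarrow0$ last,
\begin{equation}\label{eq:trunc}
  \lim_{n\to\infty}\limsup_{t\to\infty}\frac{\E|f(t^{-1}T)-f(t^{-1}T^{[n]})|}{b_k(t)}=0.
\end{equation}

Now fix $n\ge k$ and $\eta<\eps/n$. Consider the difference
\begin{equation*}
  f(t^{-1}T^{[n]})-\sum_{J\in\Jcal_k:\,j_k\le n}f(t^{-1}T^J)
\end{equation*}
and count the indices $j\le n$ with $\|T_j\|>\eta t$. If there are fewer than $k$, every term vanishes. If there are exactly $k$, only their tuple contributes to the sum, and the difference is at most $\varpi(n\eta)\1_{\{d_k(T)>\eps t\}}$ in absolute value. By~\eqref{eq:TY} and~\eqref{eq:prod}, there are more than $k$ with probability $O(b_{k+1}(t))=o(b_k(t))$. Since $\eta$ is arbitrary, \eqref{eq:O} and Proposition~\ref{prop:J} yield
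\begin{equation*}
  \frac{\E[f(t^{-1}T^{[n]})]}{b_k(t)}\to\sum_{J\in\Jcal_k:\,j_k\le n}\int f\,\ud\mu_J.
\end{equation*}
By~\eqref{eq:O}, these limits are bounded in $n$. So $\int f\,\ud\mu_k<\infty$, and~\eqref{eq:trunc} completes the proof.
\end{proof}

We can now answer the question from the introduction. Let $S^{(k)}$ be the series $S$ without its $k-1$ summands of largest norm, with ties broken by index. Put $K_t=\#\{j:\|T_j\|>t\}$, and let $\tau_i$ be the $i$th index with $\|T_j\|>t$, where $\tau_i=\infty$ if $i>K_t$. Define
\begin{equation*}
  \Lambda_k=2^{k(k-1)/2}\sum_{J\in\Jcal_k}\E\Big[\prod_{i=1}^k\|U_i^J\|^{\beta_i}\Big].
\end{equation*}

\begin{cor}\label{cor:trim}
In the setting of Theorem~\ref{thm:main}, $\Lambda_k<\infty$. If $\Lambda_k>0$, then
\begin{equation*}
  \P[\|S^{(k)}\|>t]\sim\P[K_t\ge k]\sim\Lambda_kb_k(t),
\end{equation*}
and $\P[K_t=k\mid K_t\ge k]\to1$. In that case, given $K_t\ge k$, the vector $t^{-1}(\|T_{\tau_1}\|,\dots,\|T_{\tau_k}\|)$ converges in law to independent Pareto variables with indices $\alpha/2^k,\dots,\alpha/4,\alpha/2$.
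\end{cor}

\begin{proof}
Let $\phi\le d_k$ be continuous and positively homogeneous. The homogeneity of $\mu_k$ gives $\mu_k\{\phi=1\}=0$, so $\P[\phi(T)>t]/b_k(t)\to\mu_k\{\phi>1\}<\infty$.

The measure $\mu_k$ is carried by sequences with exactly $k$ non-zero terms. On these, the functionals $d_k(x)$, $\|x\|_{(k)}$ and $2\|x\|_{(k)}-d_k(x)$ coincide. By~\eqref{eq:muJ}, each of them gives the limit $\Lambda_k$. The first claim follows, because $\{K_t\ge k\}=\{\|T\|_{(k)}>t\}$ and
\begin{equation*}
  2\|T\|_{(k)}-d_k(T)\le\|S^{(k)}\|\le d_k(T).
\end{equation*}
The choice $\phi(x)=\|x\|_{(k+1)}$ gives $\P[K_t>k]=o(b_k(t))$.

Finally take $\phi(x)=\min_i\|x_{j_i}\|/c_i$ with $c_i\ge1$. It follows that $\P[\tau_i=j_i,\ \|T_{\tau_i}\|>c_it,\ i\le k]/b_k(t)$ tends to the right side of~\eqref{eq:muJ}. For $c_i\equiv1$ these limits add up to $\Lambda_k$, so we may sum over $J$.
\end{proof}

\begin{example}\label{ex:scalar}
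Let $\Vcal=\R$, $N>0$, $m_0=1$ and $\psi(m,n)=mn$, so that
\begin{equation*}
  T_j=N_1\cdots N_{j-1}N_j^2.
\end{equation*}
Up to scaling, these are the absolute values of the summands in the scalar example of~\cite[Section~4.2]{DM}. Here $\lambda(s)=\E[N^s]$ and $U_i^J=\prod_{j<j_i,\,j\notin J}N_j$. If $\E[N^{\alpha_k}]<1$, then summing $k$ geometric series gives
\begin{equation}\label{eq:scalar}
  \P[K_t\ge k]\sim2^{k(k-1)/2}\prod_{i=1}^k\frac{\P[N>t^{2^{-i}}]}{1-\E[N^{\alpha_i}]}.
\end{equation}
\end{example}

\subsection{Hidden regular variation of the series}

The hierarchy is visible in the law of $S$ when a single summand can be large only in certain directions. For a closed cone $\Dbb\subseteq\Vcal$ containing $0$, let $\Dbb_l$ be the closure of the set of sums of $l$ elements of $\Dbb$, with $\Dbb_0=\{0\}$. Let $\Sigma\colon\ell^1(\Vcal)\to\Vcal$ be the summation map.

\begin{thm}\label{thm:S}
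Let the hypotheses of Theorem~\ref{thm:main} hold. Suppose that
\begin{equation*}
  \dist(\psi(m,n)n,\Dbb)\le\|m\|\,w(n),\qquad m,n\in\Vcal,
\end{equation*}
where $w\ge0$ is Borel and $\E[w(N)^s]<\infty$ for some $s>\alpha_k$. Then
\begin{equation*}
  \P[t^{-1}S\in\cdot\,]/b_k(t)\to\mu_k\circ\Sigma^{-1}\qquad\text{in }\Mbb(\Vcal\setminus\Dbb_{k-1}).
\end{equation*}
\end{thm}

\begin{proof}
By~\eqref{eq:delta}, we may decrease $s>\alpha_k$ so that $\lambda(s)<1$. Then $Z=\sum_j\|M_{j-1}\|w(N_j)$ has a finite moment of order $s$. Hence $\P[Z>\eps t]=o(b_k(t))$ for each $\eps>0$. Approximating the $k-1$ largest summands by elements of $\Dbb$, we obtain
\begin{equation*}
  \dist(S,\Dbb_{k-1})\le d_k(T)+Z.
\end{equation*}
Let $f\ge0$ be bounded and continuous, and let it vanish within distance $3\eps$ of $\Dbb_{k-1}$. Put $\varphi(u)=\min\{1,(u-1)^+\}$. On $\{Z\le\eps t\}$ we have $f(S/t)=f(S/t)\varphi(d_k(T/t)/\eps)$. Theorem~\ref{thm:main} therefore gives
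\begin{equation*}
  \frac{\E[f(S/t)]}{b_k(t)}\to\int f(\Sigma x)\,\varphi(d_k(x)/\eps)\,\mu_k(\ud x)<\infty.
\end{equation*}
This holds for all small $\eps$, and the left side does not depend on $\eps$. Let $\eps\downarrow0$ and use monotone convergence.
\end{proof}

For $k=1$ one may take $\Dbb=\Vcal$ and $w=0$. This recovers the theorem of~\cite{DM} on the adapted case, under the weaker contraction $\lambda(\alpha/2)<1$ and without the condition imposed there on $\|N_1\|\|N_2\|$. The next result uses the higher levels. It concerns the stationary law of the matrix recursion $X_n=N_n(X_{n-1}+N_n)$.

\begin{cor}\label{cor:matrix}
Let $N$ be a $d\times d$ matrix with i.i.d.\ strictly positive entries, whose tail is regularly varying with index $-\alpha$. Use the operator norm, and let
\begin{equation*}
  S=\sum_{j=1}^\infty N_1\cdots N_{j-1}N_j^2.
\end{equation*}
Let $A$ be a set of positions meeting exactly $k\ge1$ columns. If $\E[\|N_1\cdots N_n\|^{\alpha_k}]<1$ for some $n$, then there is $c_A\in(0,\infty)$ such that
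\begin{equation*}
  \P\big[S_{pq}>t\text{ for all }(p,q)\in A\big]\sim c_A\,b_k(t).
\end{equation*}
\end{cor}

\begin{proof}
Take $\psi(m,n)=mn$ and let $m_0$ be the identity. Then~\eqref{eq:contr} holds, and $N\in\mathrm{Rv}(\alpha,\Theta)$ with $\Theta$ uniform on the matrix units $e_pe_q^\top$. Let $\Dbb$ consist of the matrices with at most one non-zero column.

The $q$th column of $mn^2$ has length at most $\|m\|\|n\||ne_q|$, and $\|n\|\le\sqrt d\max_q|ne_q|$. Keeping only the column for which $|ne_q|$ is largest, we see that one may take
\begin{equation*}
  w(n)=\sqrt d\sum_{p\ne q}|ne_p||ne_q|.
\end{equation*}
The columns of $N$ are independent, so $w(N)$ has all moments of order below $\alpha$. Thus Theorem~\ref{thm:S} applies. The set $\{x:\min_Ax_{pq}>1\}$ has distance at least $1$ from $\Dbb_{k-1}$, and its boundary is null by homogeneity. Hence the limit $c_A$ exists and is finite.

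Let $q_1,\dots,q_k$ be the columns met by $A$, and take $J=(2,4,\dots,2k)$. With positive probability, $\Theta_i=e_{q_i}e_{q_i}^\top$ for all $i$. Then $U_i^J=N_1\Theta_1N_3\Theta_2\cdots N_{2i-1}\Theta_i^2$ is nonnegative and its column $q_i$ is strictly positive. So $\sum_iy_iU_i^J$ lies in the above set once all $y_i$ are large, and $c_A>0$ by~\eqref{eq:pareto}.
\end{proof}

For instance, let $\E[\|N\|^{3\alpha/4}]<1$. Two entries of $S$ in the same column are then asymptotically dependent. Two entries in different columns are asymptotically independent, and their coefficient of tail dependence in the sense of~\cite{LT} is $\alpha_1/\alpha_2=2/3$.

\section{The length of the cascade}\label{sec:len}

In this section we work with the model of Example~\ref{ex:scalar} and write
\begin{equation*}
  G_k(t)=\P[K_t\ge k],\qquad G_0\equiv1,\qquad \Lambda_0=1.
\end{equation*}
Thus $G_k$ is the tail of the $k$th largest summand. Conditioning on $N_1$ gives
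\begin{equation}\label{eq:rec}
\begin{split}
  G_k(t)&=\E[G_k(t/N)]+\Delta_k(t),\\
  \Delta_k(t)&=\E\big[(G_{k-1}-G_k)(t/N);\,N>\sqrt t\,\big]\ge0.
\end{split}
\end{equation}
Suppose that $\E[\log N]<0$. Then $\E[N^s]<1$ for small $s>0$, and $M_j,T_j\to0$ almost surely. If $\E[N^s]<1$ on all of $(0,\alpha)$, then~\eqref{eq:scalar} holds for every $k$. Otherwise $\E[N^\kappa]=1$ for a unique $\kappa\in(0,\alpha)$. We start with the latter case.

\subsection{The Kesten case}

Put $\mathfrak m=\E[N^\kappa\log N]\in(0,\infty)$. The law of $\log N$ is non-arithmetic, since $\Fb$ is regularly varying with non-zero index. We use two renewal theorems.

The first is Goldie's~\cite[Theorem~2.3]{goldie}. Let $X$ be independent of $N$ and put $\Delta(s)=\P[X>s]-\P[NX>s]$. If $s^{\kappa-1}\Delta(s)$ is absolutely integrable on $(0,\infty)$, then
\begin{equation}\label{eq:goldie}
  t^\kappa\P[X>t]\to\mathfrak m^{-1}\int_0^\infty s^{\kappa-1}\Delta(s)\,\ud s.
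\end{equation}
The second is due to Damek and Ko{\l}odziejek~\cite[Theorem~3.1]{DK}. Let $H$ be the renewal measure of a non-arithmetic random walk with mean $\mathfrak m$. Let $\ell$ be slowly varying and locally bounded on $[1,\infty)$, with $\int_1^\infty\ell(s)s^{-1}\ud s=\infty$. Then
\begin{equation}\label{eq:DK}
  \int_{(0,\log t]}\ell(te^{-z})\,H(\ud z)\sim\mathfrak m^{-1}\int_1^t\frac{\ell(s)}{s}\,\ud s.
\end{equation}

\begin{thm}\label{thm:kesten}
In Example~\ref{ex:scalar}, suppose that $\E[N^\kappa]=1$ for some $\kappa\in(0,\alpha)$. Let $k\ge1$ and $B_k(t)=\int_1^ts^{\kappa-1}b_k(s)\,\ud s$.
\begin{itemize}
\item[$(i)$] If $\alpha_k<\kappa$, then $G_k(t)\sim\Lambda_kb_k(t)$.
\item[$(ii)$] If $\alpha_k>\kappa$, or if $\alpha_k=\kappa$ and $B_k(\infty)<\infty$, then $t^\kappa G_k(t)$ has a positive finite limit.
\item[$(iii)$] If $\alpha_k=\kappa$ and $B_k(\infty)=\infty$, then $G_k(t)\sim2^{k-1}\Lambda_{k-1}\mathfrak m^{-1}t^{-\kappa}B_k(t)$.
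\end{itemize}
In all cases the $k$th largest summand has tail index $\min\{\alpha_k,\kappa\}$.
\end{thm}

\begin{proof}
Part $(i)$ is~\eqref{eq:scalar}. For the rest we use induction on $k$, so $G_{k-1}$ is regularly varying with index $-\min\{\alpha_{k-1},\kappa\}$. By Lemma~\ref{lem:half}, the function
\begin{equation*}
  \Delta_k^+(t)=\E\big[G_{k-1}(t/N);\,N>\sqrt t\,\big]\ge\Delta_k(t)
\end{equation*}
is regularly varying with index $-\min\{\alpha_k,(\alpha+\kappa)/2\}$. If $\alpha_k=\kappa$, then $\Delta_k^+\sim2^{k-1}\Lambda_{k-1}b_k$.

In case $(ii)$, $s^{\kappa-1}\Delta_k(s)$ is therefore integrable. Apply~\eqref{eq:goldie} to the $k$th largest summand $X$, which lies in $(0,\infty)$. If the limit were zero, $X$ and $NX$ would have the same law. Iterating this contradicts $M_n\to0$.

In case $(iii)$ we have $G_k=o(G_{k-1})$. This is clear for $k=1$, and follows from Corollary~\ref{cor:trim} otherwise. So for each $\eps>0$ there is $u$ with $G_k\le\eps G_{k-1}+\1_{(0,u]}$, and then
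\begin{equation*}
  0\le\Delta_k^+(t)-\Delta_k(t)\le\eps\Delta_k^+(t)+\P[N\ge t/u].
\end{equation*}
Hence $\ell(t):=t^\kappa\Delta_k(t)\sim2^{k-1}\Lambda_{k-1}t^\kappa b_k(t)$, which is slowly varying. Iterating~\eqref{eq:rec} and using $M_n\to0$, we obtain
\begin{equation*}
  t^\kappa G_k(t)=\int_\R\ell(te^{-z})\,H(\ud z),\qquad H(\cdot)=\sum_{n\ge0}\E[M_n^\kappa;\,\log M_n\in\cdot\,].
\end{equation*}
Here $H$ is the renewal measure of a walk with mean $\mathfrak m$, and its mass on unit intervals is bounded. We split the integral as in~\cite{DK}. The range $z>\log t$ contributes $O(1)$, since $\ell(s)\le s^\kappa$. The range $z\le0$ contributes $O(\ell(t))$ by Potter's bounds, since $\int e^{-\kappa z/2}H(\ud z)=\sum_n\E[N^{\kappa/2}]^n<\infty$. This is $o(B_k(t))$ by Karamata's theorem. The remaining range is given by~\eqref{eq:DK}. If $\ell$ must be changed on a compact set to make it positive, the error is again $O(1)$.
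\end{proof}

\subsection{The contractive case}

When $\E[N^\alpha]<1$, formula~\eqref{eq:scalar} holds for each fixed $k$. We now let $k$ depend on $t$. The cascade then competes with a single innovation of order $t$, which is the mechanism behind the predictable case in~\cite{DM}.

\begin{as}\label{as:log}
We have $\E[N^\alpha]<1$ and $\Fb(t)=t^{-\alpha}h(\log t)$ for $t>1$, where $h$ is regularly varying with index $-\gamma$ and $\gamma>1$.
\end{as}

The threshold will be
\begin{equation*}
  k_*(t)=\log_2\log t-2\log_2\log\log t+\log_2\frac{2\alpha\log2}{\gamma-1}.
\end{equation*}
We pass to logarithms and put
\begin{equation*}
  L=\log t,\qquad x=2^{-k}L,\qquad \xi_j=\log N_j,\qquad g_n=L-\xi_1-\dots-\xi_n.
\end{equation*}
Thus $g_n$ is the gap between $\log t$ and $\log M_n$, and
\begin{equation}\label{eq:exc}
  T_n>t\iff2\xi_n>g_{n-1}\iff\xi_n>g_n\iff g_{n-1}>2g_n.
\end{equation}

We use the exponential tilt $Q(\ud u)=e^{\alpha u}\P[\xi_1\in\ud u]$, whose total mass is $\E[N^\alpha]<1$. Such defective tilts are classical for maxima of random walks; see for example~\cite{BD}. For an event $E$ determined by $\xi_1,\dots,\xi_n$,
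\begin{equation}\label{eq:tilt}
  t^\alpha\P[E]=\int_Ee^{\alpha g_n}\,\ud Q^{\otimes n}.
\end{equation}
By the regular variation of $\Fb$, there is $u_0\ge2$ such that
\begin{equation}\label{eq:local}
  c\,h(u)\le Q((u,u+1])\le C\,h(u),\qquad u\ge u_0.
\end{equation}
Write $\Qb(u)=Q((u,\infty))$.

On $\{\tau_k<\infty\}$ put $x_0=L$ and, for $1\le i\le k$,
\begin{equation*}
  x_i=g_{\tau_i},\qquad D_i=(g_{\tau_i-1}-x_{i-1})^+,\qquad D=\sum_{i=1}^kD_i,\qquad z=x_k-D/2.
\end{equation*}
So $D_i$ is the amount by which the gap widens between two exceedances. By~\eqref{eq:exc}, $2x_i<x_{i-1}+D_i$. Iterating this backwards from $k$ and forwards from $0$ gives
\begin{equation}\label{eq:sandwich}
  2^{k-i}z\le x_i\le2^{-i}L+D/2,\qquad 0\le i\le k.
\end{equation}
In particular, $z\le x$.

\begin{lem}\label{lem:bounds}
Let Assumption~\ref{as:log} hold, and fix $0<a<\gamma-1<a'$. There are constants $C$ and $C_1$, independent of $k\ge1$ and $t>1$, with the following properties. If $x\ge2k+2u_0$, then
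\begin{equation}\label{eq:low}
  t^\alpha G_k(t)\ge\exp\big(\alpha x-\tfrac{a'\log2}{2}k^2-Ck\log x\big).
\end{equation}
For all $y>0$ and $B\in[-\infty,\infty)$,
\begin{align}
  t^\alpha\E\big[e^{\alpha D/4};\,\tau_k<\infty,\ 1\le z\le y\big]&\le\exp\big(\alpha y-\tfrac{a\log2}{2}k^2+Ck\big),\label{eq:up1}\\
  t^\alpha\P\Big[\tau_k<\infty,\ z<1,\ \min_{1\le i\le k}x_i>B\Big]&\le e^\alpha\big(C_1\Qb(B)\big)^k.\label{eq:up2}
\end{align}
\end{lem}

\begin{proof}
For~\eqref{eq:low}, consider the paths with
\begin{equation*}
  2^{k-i}(x-i)\le g_i<2^{k-i}(x-i+1),\qquad 0\le i\le k.
\end{equation*}
The condition for $i=0$ is automatic. On these paths $g_{i-1}>2g_i$, so $\tau_k=k$. Given $g_{i-1}$, the variable $\xi_i$ ranges over a left-open, right-closed interval of length $2^{k-i}$ contained in $2^{k-i}[x/2,2x]$. By~\eqref{eq:local}, this interval has $Q$-mass at least $c\,2^{-a'(k-i)}x^{-a'-1}$. Multiply these bounds and use~\eqref{eq:tilt} with $g_k\ge x-k$.

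For the upper bounds, note that $D_i$ is the negative part of $\sum_{\tau_{i-1}<j<\tau_i}\xi_j$, and that
\begin{multline*}
  \sum_{n\ge0}\int\max\big\{1,e^{-3\alpha(\xi_1+\dots+\xi_n)/4}\big\}\,\ud Q^{\otimes n}\\
  \le\frac1{1-\E[N^\alpha]}+\frac1{1-\E[N^{\alpha/4}]}=:C_1<\infty.
\end{multline*}
Sum over the values of $\tau_1,\dots,\tau_k$ and drop the requirement that these be the exceedance times. The integral then factorises. For any $u_1,\dots,u_k\in[-\infty,\infty)$ we get
\begin{equation*}
  \sum_n\int e^{3\alpha D/4}\,\1_{\{\tau_k=n,\ \xi_{\tau_i}>u_i\text{ for }i\le k\}}\,\ud Q^{\otimes n}\le C_1^k\prod_{i=1}^k\Qb(u_i).
\end{equation*}
At time $\tau_k$, the weight in~\eqref{eq:tilt} is $e^{\alpha x_k}=e^{\alpha z}e^{\alpha D/2}$. Also $\xi_{\tau_i}>x_i$ by~\eqref{eq:exc}. The choice $u_i=B$ now gives~\eqref{eq:up2}. If $z\ge1$, then~\eqref{eq:sandwich} allows $u_i=2^{k-i}$. Since~\eqref{eq:local} implies $\Qb(u)\le Cu^{-a}$ for $u\ge1$, we obtain~\eqref{eq:up1}.
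\end{proof}

\begin{thm}\label{thm:cut}
In Example~\ref{ex:scalar}, let Assumption~\ref{as:log} hold. Fix $\eps>0$ and let $k=k(t)$ be positive integers.
\begin{itemize}
\item[$(i)$] If $k\le k_*(t)-\eps$, then $G_k(t)/\Fb(t)\to\infty$ and, given $K_t\ge k$,
\begin{equation*}
  \max_{1\le i\le k}\left|\frac{\log N_{\tau_i}}{2^{-i}\log t}-1\right|\to0\qquad\text{in probability}.
\end{equation*}
\item[$(ii)$] If $k\ge k_*(t)+\eps$ and $k=o(\log t)$, then $G_k(t)/\Fb(t)\to0$ and, given $K_t\ge k$,
\begin{equation*}
  \frac{\log N_{\tau_1}}{\log t}\to1\qquad\text{in probability}.
\end{equation*}
\end{itemize}
\end{thm}

\begin{proof}
The definition of $k_*$ is equivalent to
\begin{equation}\label{eq:kstar}
  \alpha x=2^{k_*-k}\,\frac{(\gamma-1)\log2}{2}\,(\log_2L)^2.
\end{equation}
We also have $k_*\sim\log_2L$, and $k_*\le\log_2L$ for large $t$.

\medskip\noindent
$(i)$ Put $\Psi=\alpha x-\frac{(\gamma-1)\log2}{2}k^2$. By~\eqref{eq:kstar}, $x\to\infty$, $k^2=O(x)$ and $\Psi\ge(1-2^{-\eps})\alpha x$ for large $t$. In particular $k\log x=o(x)$. Since $a'$ is arbitrarily close to $\gamma-1$, \eqref{eq:low} gives
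\begin{equation*}
  t^\alpha G_k(t)\ge e^{\Psi-o(x)}\to\infty.
\end{equation*}
As $t^\alpha\Fb(t)=h(L)\to0$, the first claim follows.

Fix $\eta\in(0,1)$. We bound $t^\alpha$ times the probability of three subsets of $\{\tau_k<\infty\}$, using that $a$ is also arbitrarily close to $\gamma-1$.
\begin{itemize}
\item For $\{z<1\}$, \eqref{eq:up2} with $B=-\infty$ gives $e^{o(x)}$.
\item For $\{1\le z\le(1-\eta)x\}$, \eqref{eq:up1} gives $e^{\Psi-\alpha\eta x+o(x)}$.
\item For $\{z\ge1,\ D>\eta x\}$, \eqref{eq:up1} with $y=x$ gives $e^{\Psi-\alpha\eta x/4+o(x)}$.
\end{itemize}
All three are $o(t^\alpha G_k(t))$. So with conditional probability tending to one, $z>(1-\eta)x$ and $D\le\eta x$. On this event, \eqref{eq:exc} and~\eqref{eq:sandwich} give, for every $i\le k$,
\begin{equation*}
  (1-\eta)2^{-i}L<x_i<\xi_{\tau_i}\le x_{i-1}+D-x_i\le(1+3\eta)2^{-i}L.
\end{equation*}

\medskip\noindent
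$(ii)$ We first bound $G_k(t)$ from below. Let $p=\P[N>1]>0$. Conditioning on $N_1>1$ shows that
\begin{equation}\label{eq:onemore}
  G_l(s)\ge p\,G_{l-1}(s),\qquad 0<s\le1,\quad l\ge1.
\end{equation}
Put $I=\sum_{y=0}^\infty e^{-\alpha y}G_k(e^{-y})$. Then $I\ge p^k$. Since $k\to\infty$, dominated convergence gives $I\to0$. The terms with $y>L$ add up to $O(e^{-\alpha L})$, which is $o(I)$ because $k=o(L)$. By~\eqref{eq:rec} and~\eqref{eq:local}, for large $t$,
\begin{equation}\label{eq:low2}
\begin{split}
  t^\alpha G_k(t)&\ge t^\alpha\sum_{0\le y\le L}G_k(e^{-y})\,\P[L+y<\xi_1\le L+y+1]\\
  &\ge c\,h(L)\,I\ge c_0^k
\end{split}
\end{equation}
with some $c_0\in(0,1)$. The last step uses $L\le4^k$.

Choose $B\ge1$ so large that
\begin{equation*}
  C_1\Qb(B)\le c_0/2,\qquad \vartheta:=\E[N^\alpha]+p^{-1}\Qb(B/2)<1,
\end{equation*}
and let $\sigma=\inf\{n:g_n\le B\}$. By~\eqref{eq:kstar}, we may choose $a<\gamma-1$ such that $\alpha x-\frac{a\log2}{2}k^2\le-ck^2$ for large $t$. Then~\eqref{eq:up1} with $y=x$ and~\eqref{eq:up2} give
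\begin{equation}\label{eq:early}
  t^\alpha\P[\tau_k<\sigma]\le e^{-ck^2+Ck}+e^\alpha(c_0/2)^k=o(t^\alpha G_k(t)).
\end{equation}

Now suppose that $\sigma=n\le\tau_k$, where $n<\infty$ and $L\ge2B$. Some $j\le n$ satisfies $\xi_j\ge L/(2n)$. Take the first such $j$ and put
\begin{equation*}
  Z=\sum_{l\le n,\,l\ne j}|\xi_l|,\qquad \nu=\#\{l\le n,\ l\ne j:\ \xi_l>B/2\}.
\end{equation*}
By~\eqref{eq:exc}, an exceedance at a time $l\le n$ requires $\xi_l>g_{l-1}/2>B/2$. The number $q\le k$ of these exceedances is thus at most $1+\nu$. Let $y\ge0$ be the integer with $B-y-1<g_n\le B-y$. By the Markov property and~\eqref{eq:onemore}, the probability of $\tau_k<\infty$ given $\xi_1,\dots,\xi_n$ is
\begin{equation*}
  G_{k-q}(e^{g_n})\le G_{k-q}(e^{-y})\le p^{-1-\nu}G_k(e^{-y}).
\end{equation*}
The weight in~\eqref{eq:tilt} is at most $e^{\alpha B}e^{-\alpha y}$.

Fix $n$, $j$, $y$ and all $\xi_l$ with $l\ne j$. Then $\xi_j$ is confined to an interval of length at most one in $[L/(2n),\infty)$. By~\eqref{eq:local} and Potter's bounds, its $Q$-mass is at most $Cn^{\gamma+1}h(L)$. If $L/(2n)\le u_0+1$, this bound holds simply because $Q$ is finite. We integrate over $\xi_j$ first, and then sum over $y$, $j$ and $n$. For every $v\ge0$ this gives
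\begin{equation}\label{eq:late}
  t^\alpha\P[\sigma\le\tau_k<\infty,\ Z\ge v]\le C\,h(L)\,I\,r(v),
\end{equation}
where
\begin{equation*}
  r(v)=\sum_{n\ge1}n^{\gamma+2}\int p^{-\nu}\1_{\{Z\ge v\}}\,\ud Q^{\otimes(n-1)}.
\end{equation*}
The function $r$ depends on neither $t$ nor $k$. We have $r(0)\le\sum_nn^{\gamma+2}\vartheta^{n-1}<\infty$, so $r(v)\to0$ as $v\to\infty$.

Taking $v=0$ in~\eqref{eq:late} and using~\eqref{eq:early}, we obtain $G_k(t)/\Fb(t)\le CI\to0$.

Finally fix $\eta\in(0,1/5)$. By~\eqref{eq:low2} and~\eqref{eq:late}, the event $\{\sigma\le\tau_k<\infty,\ Z\ge\eta L\}$ has probability $o(G_k(t))$. Since $M_n^\alpha$ is a supermartingale,
\begin{equation*}
  \P\Big[\inf_ng_n<-\eta L\Big]\le t^{-\alpha(1+\eta)}.
\end{equation*}
This too is $o(G_k(t))$, by~\eqref{eq:low2} and $k=o(L)$. Hence, with conditional probability tending to one, $\sigma\le\tau_k$, $Z<\eta L$ and $|g_\sigma|\le\eta L$. On this event $|\xi_j-L|\le2\eta L$. For $l<j$ we have $2\xi_l\le2\eta L\le g_{l-1}$, whereas $g_j\le3\eta L<\xi_j$. By~\eqref{eq:exc}, $\tau_1=j$, and the claim follows.
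\end{proof}

\end{document}
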